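\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}^{r-1}}
\newcommand{\proj}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tD}{\widetilde\Delta}
\newcommand{\tB}{\widetilde B}

\begin{document}

\title[Exact recovery by randomly initialized gradient descent]{Exact Recovery in Logarithmic Time by Randomly Initialized Burer--Monteiro Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Burer--Monteiro formulations of $\mathbb Z_2$ synchronization and community detection are known to have no spurious local optima, but this does not bound the running time of gradient descent. We prove that Riemannian gradient descent, with a constant step size and a uniformly random start, recovers all $n$ hidden signs after $\Theta(\log n)$ iterations and then converges linearly. This holds at every fixed rank $r\ge2$, for Gaussian noise up to order $\sqrt n/\log^2n$ and for block models with degrees down to order $\log^4n$. Both conditions are optimal up to logarithmic factors.
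\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Recovering hidden signs $z\in\{\pm1\}^n$ from noisy pairwise comparisons is a basic problem of high-dimensional inference. Its standard instances are $\mathbb Z_2$ synchronization and community detection in the two-community stochastic block model. In both, a semidefinite relaxation recovers $z$ up to the information-theoretic threshold \cite{ABH16,Ban18}.

Because this relaxation has about $n^2$ variables, it is commonly solved through the low-rank factorization of Burer and Monteiro \cite{BM03}. Given a symmetric data matrix $A$ and a rank $r\ge2$, one considers
\begin{equation}\label{eq:BM}
\max\ \tfrac12\langle A,YY^\top\rangle\quad\text{over } Y\in\R^{n\times r}\text{ with rows }y_1,\dots,y_n\in\Sp .
\end{equation}
The simplest algorithm for \eqref{eq:BM} is Riemannian gradient descent on the negated objective. It draws the rows of $Y^0$ independently and uniformly from the sphere, independently of $A$, and iterates
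\begin{equation}\label{eq:GD}
y_i^{t+1}=F\big(y_i^t,(AY^t)_i\big),\qquad F(y,h)\coloneqq\frac{y+\eta\,\proj_yh}{|y+\eta\,\proj_yh|},
\end{equation}
where $\eta>0$ is the step size and $\proj_yh\coloneqq h-\langle h,y\rangle y$. For $r=2$ this is a discretization of the Kuramoto model with coupling matrix $A$.

The success of \eqref{eq:GD} is usually explained through the landscape of \eqref{eq:BM}. A line of work beginning with \cite{BBV16} shows that every second-order critical point has the form $zu^\top$; see \cite{Lin25,MABB24,RW24}. By \cite{McR25}, this is true for every $r\ge2$ up to the exact recovery threshold. Since gradient descent with small steps avoids strict saddles from almost every initialization \cite{LPP19}, it eventually finds $z$.

This argument gives no bound on the number of iterations. Randomly initialized gradient descent can take exponential time on a function all of whose saddles are strict \cite{DJL17}, and general polynomial bounds rely on modifications such as added noise \cite{CB19}. How gradient descent or the projected power method reaches the optimum from a random start is raised as an open question by Ling \cite{Lin25}.

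In this work, we answer the question for gradient descent on \eqref{eq:BM}, at noise levels within logarithmic factors of the threshold. We show that the correlation with $z$ grows geometrically from its initial size $n^{-1/2}$, that the number of rows pointing in the wrong direction then decays geometrically, and that the last such row turns around after $O(\log n)$ steps. The main difficulty is to control the noise felt by every row while the dynamics is unstable. We do so by showing that the instability is confined to few directions, so that the Jacobian of the dynamics has small nuclear norm even when its operator norm is of order $n$.

Section~\ref{sec:results} states the results for the standard models. They are deduced from one general theorem in Section~\ref{sec:general}, whose ingredients are proved in Sections~\ref{sec:basic}--\ref{sec:last}.

\section{Exact recovery from a random initialization}\label{sec:results}

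We say that \eqref{eq:GD} \emph{recovers $z$ in logarithmic time}, with constant $\gamma$, if the global maximizers of \eqref{eq:BM} are exactly the matrices $zu^\top$ with $u\in\Sp$, and the following hold with $T\coloneqq\lceil\gamma\log n\rceil$:
\begin{align}
\operatorname{sign}\langle y_i^t,y_1^t\rangle&=z_iz_1 &&\text{for all $i$ and all } t\ge T,\label{eq:a}\\
\min_{u\in\Sp}\|Y^t-zu^\top\|_F&\le2\sqrt n\,(1-\eta/2)^{t-T} &&\text{for all } t\ge T,\label{eq:b}\\
\Big|\frac1n\sum_{i=1}^n z_iy_i^t\Big|&\le n^{-1/4} &&\text{for all } t\le\tfrac14\log n.\label{eq:c}
\end{align}
The last property shows that logarithmically many steps are needed even to correlate with $z$. Throughout, \emph{with high probability} means with probability tending to one as $n\to\infty$, over the data and the initialization.

\begin{theorem}[$\mathbb Z_2$ synchronization]\label{thm:gauss}
Fix $r\ge2$ and $\eta\in(0,1/5]$. There exist $c,\gamma>0$, depending only on $r$ and $\eta$, with the following property. Let $A=(zz^\top+\sigma W)/n$, where $W$ is symmetric with independent standard Gaussian entries above the diagonal. If
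\[
\sigma\le \frac{c\sqrt n}{\log^2n},
\]
then with high probability \eqref{eq:GD} recovers $z$ in logarithmic time, with constant $\gamma$.
\end{theorem}

\begin{theorem}[Community detection]\label{thm:sbm}
Fix $r\ge2$, $\eta\in(0,1/5]$ and $\nu\in(0,1]$. There exist $C,\gamma>0$, depending only on $r,\eta,\nu$, with the following property. Let $\mathrm{Adj}$ be the adjacency matrix of a graph in which each edge $ij$ is present independently, with probability $p_+$ if $z_i=z_j$ and $p_-$ otherwise, and let
\[
A=\frac{2}{n(p_+-p_-)}\Big(\mathrm{Adj}-\frac{p_++p_-}2\,\one\one^\top\Big).
\]
If $p_-\le(1-\nu)p_+$ and $np_+\ge C\log^4n$, then with high probability \eqref{eq:GD} recovers $z$ in logarithmic time, with constant $\gamma$.
\end{theorem}

The same conclusion holds for the censored block model, in which $z_iz_j$ is observed with probability $p\ge C\log^4n/n$, each observation is flipped with probability $(1-\nu)/2$, and $A$ is the matrix of observations divided by $np\nu$. Taking $\nu=1$ and $z=\one$ bounds the synchronization time of the discretized Kuramoto model on an Erd\H{o}s--R\'enyi graph. The continuous model on this graph was shown to synchronize in \cite{ABK22}, without a rate.

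To our knowledge, no earlier result bounds the number of iterations of \eqref{eq:GD} from a random start in these models. The closest work is that of Zhang and Cui \cite{ZC26}, who analyze the randomly initialized generalized power method for $O(3)$ synchronization with Gaussian noise $\sigma\le\sqrt n\,e^{-C\sqrt{\log n}}$. With a spectral initialization, the power method for phase synchronization was analyzed in \cite{ZB18}. Random initialization is also understood for gradient descent in phase retrieval \cite{CCFM19}, and for approximate message passing in $\mathbb Z_2$ synchronization \cite{LFW23}, an algorithm whose correction term is designed to cancel the dependence between the iterates and the noise.

The power method in \cite{ZC26} contracts on a ball of radius of order $\sqrt n$ around the optimum, so it is enough to reach that ball. Gradient descent has no such basin.

\begin{example}[Saddles next to the optimum]\label{ex:saddle}
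For every $A$, every $x\in\{\pm1\}^n$ and every $u\in\Sp$, the matrix $xu^\top$ is a fixed point of \eqref{eq:GD}, because all rows of $Axu^\top$ are parallel to $u$. There are therefore at least $\binom nk$ fixed points at distance $2\sqrt k$ from $zu^\top$, for each $1\le k\le n$.
\end{example}

The iterates thus remain exposed to saddles until the last row has the correct sign. Near these saddles, perturbations are amplified geometrically. This obstructs the leave-one-out method of \cite{ZB18,CCFM19}, which needs the original and modified trajectories to stay close.

We close this section with the limitations of our results. The exact recovery thresholds are $\sigma=\sqrt{n/(2\log n)}$ and, for fixed $\nu$, $np_+\asymp\log n$. Our conditions miss them by factors of order $\log^{3/2}n$ and $\log^3n$, respectively, and we do not know the running time of \eqref{eq:GD} in the remaining range. We also do not treat block models with $p_-/p_+\to1$.

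\section{Exact recovery under general noise}\label{sec:general}

The diagonal of $A$ affects neither the iteration \eqref{eq:GD} nor the maximizers of \eqref{eq:BM}. We therefore write $A=zz^\top/n+\Delta$, where $\Delta$ is symmetric with zero diagonal and independent entries above the diagonal. We assume one of the following:
\begin{itemize}
\item[(G)] $\Delta_{ij}\sim N(0,\varsigma^2)$ for $i<j$, with $\varsigma\le\eps/\sqrt n$;
\item[(S)] $\E\Delta_{ij}=0$, $|\Delta_{ij}|\le\eps^2$ and $\E|\Delta_{ij}|\le K/n$.
\end{itemize}

\begin{theorem}\label{thm:main}
Fix $r\ge2$, $\eta\in(0,1/5]$ and $K\ge1$. There exist $\kappa,\gamma>0$, depending only on $r,\eta,K$, such that if \textup{(G)} or \textup{(S)} holds with $\eps=\kappa^2/\log^2n$, then with high probability \eqref{eq:GD} recovers $z$ in logarithmic time, with constant $\gamma$.
\end{theorem}

Theorem~\ref{thm:gauss} is case (G). In Theorem~\ref{thm:sbm} we have $|\Delta_{ij}|\le2/(\nu np_+)$ and $\E|\Delta_{ij}|\le4/(\nu n)$, so (S) holds with $K=4/\nu$. The censored model satisfies the same bounds with $p$ in place of $p_+$.

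\subsection{Main tools}

Replacing $y_i$ by $z_iy_i$ and $\Delta_{ij}$ by $z_iz_j\Delta_{ij}$ preserves the iteration and all assumptions, so we take $z=\one$. Set
\[
L\coloneqq\log n,\qquad T\coloneqq\lceil\gamma L\rceil,\qquad \rho\coloneqq\kappa/L,\qquad\text{so that}\quad \eps L=\kappa\rho .
\]
Constants $c,C$ depend only on $r,\eta,K$, and constants $C_\gamma$ may also depend on $\gamma$. None of them depends on $\kappa$. We choose $\gamma$ large, then $\kappa$ small, and then $n$ large. In particular, $\rho T\le2\kappa\gamma$ is smaller than any constant that we need, and $C_\gamma\eps L\le\rho$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

Let $\Delta_j$ be the $j$th row of $\Delta$ and let $B_{ij}\coloneqq|\Delta_{ij}|$. Let $\Omega$ be the event that
\[
\|\Delta\|\le\rho,\qquad\max_j|(\Delta\one)_j|\le C\eps L,\qquad\max_j|\Delta_j|\le C\eps,
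\]
and, in case (S), that $\|B-\E B\|\le\rho$ and all row sums of $B$ are at most $2K$. This event has high probability by the standard Gaussian and Bernstein tail bounds. Indeed, the entries have variance at most $K\eps^2/n$, so both operator norms are $O(\eps\sqrt L)$ by \cite{Tro12}. We work on $\Omega$ unless we condition on a minor of $\Delta$.

We first study a dynamics in which the noise is clipped. Fix a smooth function $\chi_0$ on $[0,\infty)$ with $0\le\chi_0'\le1$ and $\chi_0\le2$, equal to the identity on $[0,1]$ and constant on $[3,\infty)$. Put $\chi(h)\coloneqq\rho\,\chi_0(|h|/\rho)\,h/|h|$. This map is smooth and $1$-Lipschitz, satisfies $|\chi|\le2\rho$, and is the identity on $\{|h|\le\rho\}$. For a \emph{state} $Y\in(\Sp)^n$ define
\begin{equation}\label{eq:Phi}
M(Y)\coloneqq\frac1n\sum_iy_i,\qquad \Phi(Y)_i\coloneqq F\big(y_i,\,M(Y)+\chi((\Delta Y)_i)\big).
\end{equation}
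From now on $Y^t\coloneqq\Phi^t(Y^0)$. This sequence coincides with \eqref{eq:GD} as long as $\max_j|(\Delta Y^t)_j|\le\rho$.

Let $R\coloneqq|M|$ and $U\coloneqq M/R$. We call $\{y\in\Sp:|y-U|\le1/2\}$ the \emph{cap} of the state and let $N(Y)$ be the number of rows outside it. The distance to the set of aligned states is
\[
D(Y)\coloneqq\min_{u\in\Sp}\|Y-\one u^\top\|_F=\|Y-\one U^\top\|_F=\sqrt{2n(1-R)} .
\]
We abbreviate $M_t=M(Y^t)$, and likewise for the other functions of the state.

Given a constant $C_*\ge1$, a \emph{regular path} consists of vectors $m_0,\dots,m_T$ in the unit ball of $\R^r$ and a time $t_0\le C_*L$ such that $\sum_{t<t_0}|m_t|\le C_*$ and, with $u_t\coloneqq m_t/|m_t|$,
\begin{equation}\label{eq:regular}
|m_t|\ge0.9\ \text{ and }\ |u_{t+1}-u_t|\le\frac\eta{50}\ \text{ for } t\ge t_0,\qquad \sum_{t\ge t_0}|u_{t+1}-u_t|^2\le C_* .
\end{equation}
Theorem~\ref{thm:main} rests on the next three results.

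\begin{theorem}\label{thm:mean}
There is a constant $C_*=C_*(r,\eta)$ such that, with high probability, $(M_t)_{t\le T}$ is a regular path for some $t_0$, and $|M_t|\le n^{-1/4}$ for all $t\le L/4$.
\end{theorem}

\begin{theorem}\label{thm:noise}
There is a constant $\gamma_1=\gamma_1(r,\eta)$ such that, with high probability,
\[
\max_{t\le T}\max_j|(\Delta Y^t)_j|\le\rho\qquad\text{and}\qquad D_t\le C_\gamma L\quad\text{for }\gamma_1L\le t\le T .
\]
\end{theorem}

\begin{theorem}\label{thm:last}
If $\gamma$ is large enough, then $N_T=0$ with high probability.
\end{theorem}

We also use a contraction inequality whose remainder counts the rows outside the cap. It is a finite-$n$ counterpart of differential inequalities proved for the mean-field Kuramoto model in \cite{MP23} and for mean-field attention dynamics in \cite{CLPR25}.

\begin{lemma}\label{lem:contract}
If $R(Y)\ge0.9$, then
\begin{align}
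D(\Phi(Y))&\le\big(1-0.8\,\eta R(Y)+C\rho\big)D(Y)+2\sqrt{N(Y)},\label{eq:contract}\\
\max_j|(\Delta Y)_j|&\le C\eps\,(L+D(Y)).\label{eq:latefield}
\end{align}
If moreover $D(Y)\le L^2$, then $|U(\Phi(Y))-U(Y)|\le7L^2/\sqrt n$, and every row in the cap of $Y$ is mapped into the cap of $\Phi(Y)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

By Theorem~\ref{thm:noise}, the clipped and original iterations agree up to time $T$. Hence \eqref{eq:c} follows from Theorem~\ref{thm:mean}. By Theorems~\ref{thm:noise} and~\ref{thm:last}, we have $D_T\le C_\gamma L$ and $N_T=0$.

Suppose that $D_t\le D_T$ and $N_t=0$ for some $t\ge T$. Then $R_t=1-o(1)$. By \eqref{eq:latefield}, the clipping is inactive at time $t$. The rest of Lemma~\ref{lem:contract} gives $D_{t+1}\le(1-\eta/2)D_t$ and $N_{t+1}=0$. By induction, \eqref{eq:b} holds. So does \eqref{eq:a}, because two rows in the same cap have inner product at least $1/2$.

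Finally, $\langle A,\one\one^\top-YY^\top\rangle=\langle\mathcal L,YY^\top\rangle$ for every state $Y$, where
\[
\mathcal L\coloneqq I-\one\one^\top/n+\operatorname{diag}(\Delta\one)-\Delta .
\]
We have $\mathcal L\one=0$, and the other eigenvalues of $\mathcal L$ are at least $1-2\rho$. Therefore the maximizers of \eqref{eq:BM} are exactly the states $\one u^\top$. \qed

\section{Basic estimates for one step: Proof of Lemma~\ref{lem:contract}}\label{sec:basic}

Normalization is $1$-Lipschitz outside the open unit ball, so
\begin{equation}\label{eq:liph}
|F(y,h)-F(y,h')|\le\eta|\proj_y(h-h')| .
\end{equation}
The map $F$ is smooth, with $F(y,0)=y$ and $\partial_hF(y,0)=\eta\proj_y$. Hence, for $|h|,|b|\le2$,
\begin{gather}
y\mapsto F(y,h+b)-F(y,h)\ \text{ is $C|b|$-Lipschitz on }\Sp,\label{eq:mixed}\\
F(y,h+b)=F(y,b)+\eta\proj_yh+O(|h|^2+|h||b|).\label{eq:taylor}
\end{gather}
The next lemma shows that $F(\cdot,h)$ contracts near the direction of $h$, and that its largest expansion occurs at the antipode.

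\begin{lemma}\label{lem:one}
Let $h=|h|u$ with $u\in\Sp$ and $|h|\le1.05$, and put $\lambda=\eta|h|$. For distinct $y,y'\in\Sp$ let
\[
q=\frac{|F(y,h)-F(y',h)|}{|y-y'|},\qquad\omega=\max\{|y+u|,|y'+u|\}.
\]
Then the following hold.
\begin{enumerate}
\item[(a)] $3/4\le q\le1+\lambda$ and $q\ge(1+\lambda)e^{-2\lambda\omega^2}$.
\item[(b)] $q\le1+|y'-u|^2$, and $q\le1$ if $|y-u|\le1$ and $|y'-u|\le1$.
\item[(c)] $|F(y,h)-u|\le(1-0.8\lambda)|y-u|$ if $|y-u|\le1/2$.
\item[(d)] $\langle F(y,h),u\rangle\ge\langle y,u\rangle+\frac\lambda2|\proj_yu|^2$. Equivalently,
\[
|F(y,h)+u|^2\ge\big(1+\tfrac\lambda4|y-u|^2\big)|y+u|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $\lambda\le0.21$. Put $\bar y=(y+y')/2$ and $\delta=y-y'$, which are orthogonal. We claim that
\begin{equation}\label{eq:exact}
\frac{(1-\lambda\langle u,\bar y\rangle)^2}{1+\lambda^2\min\{1,\omega^2\}}\le q^2\le1-2\lambda\langle u,\bar y\rangle+\lambda^2|\bar y|^2 .
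\end{equation}
Let $v=y+\lambda\proj_yu$ and $v'=y'+\lambda\proj_{y'}u$. Then $v-v'=(1-\lambda\langle u,\bar y\rangle)\delta-\lambda\langle u,\delta\rangle\bar y$. Computing $|v-v'|^2$ in two ways gives
\[
(|v|-|v'|)^2+|v||v'|\,q^2|\delta|^2=(1-\lambda\langle u,\bar y\rangle)^2|\delta|^2+\lambda^2\langle u,\delta\rangle^2|\bar y|^2 .
\]
Here $|v|^2=1+\lambda^2(1-\langle u,y\rangle^2)$ lies in $[1,1+\lambda^2\min\{1,\omega^2\}]$, and so does $|v'|^2$. The upper bound in \eqref{eq:exact} follows from Bessel's inequality $\langle u,\bar y\rangle^2|\delta|^2+\langle u,\delta\rangle^2|\bar y|^2\le|\bar y|^2|\delta|^2$. The lower bound follows from
$\big||v|-|v'|\big|\le\lambda^2|\langle u,\bar y\rangle\langle u,\delta\rangle|\le\lambda|\langle u,\delta\rangle||\bar y|$.

Part (a) follows from \eqref{eq:exact}, using $|\bar y|\le1$ and $1-\lambda\langle u,\bar y\rangle\ge(1+\lambda)(1-\lambda\omega^2/2)$. For (b), the identity $\langle y',\bar y\rangle=|\bar y|^2$ gives
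\[
q^2\le1-\lambda|\bar y|^2+2\lambda|y'-u||\bar y|\le1+\lambda|y'-u|^2 .
\]
If both points are within distance $1$ of $u$, then $\langle u,\bar y\rangle\ge1/2$ and $q^2\le1-\lambda+\lambda^2$. For (c), take $y'=u$, so that $F(y',h)=u$ and $\langle u,\bar y\rangle=|\bar y|^2\ge15/16$.

For (d), write $s=|\proj_yu|$. Then $\langle F(y,h),u\rangle=(\langle y,u\rangle+\lambda s^2)/\sqrt{1+\lambda^2s^2}$, and the division lowers the numerator by at most $(1+\lambda)\lambda^2s^2/2\le\lambda s^2/2$. The second form follows from $s^2=|y+u|^2|y-u|^2/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Let $\bar Y=\one U^\top$. Each vector $\chi((\Delta\bar Y)_i)$ is parallel to $U$. Hence $F(U,M+\chi((\Delta\bar Y)_i))=U$, and also $\Phi(\bar Y)=\bar Y$. For a row in the cap, \eqref{eq:liph}, \eqref{eq:mixed} and Lemma~\ref{lem:one}(c) give
\[
|\Phi(Y)_i-U|\le(1-0.8\eta R+C\rho)|y_i-U|+|(\Delta(Y-\bar Y))_i| .
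\]
For any other row the left side is at most $2$. Taking the $\ell_2$ norm over $i$ proves \eqref{eq:contract}. The bound \eqref{eq:latefield} follows from $|(\Delta Y)_j|\le|(\Delta\one)_j|+|\Delta_j|D(Y)$.

By Lemma~\ref{lem:one}(a) and \eqref{eq:liph}, the map $\Phi$ multiplies distances by a factor between $3/4-\eta(1+\rho)$ and $1.21+\eta(1+\rho)$. Thus, for all states $Y,Y'$,
\begin{equation}\label{eq:bilip}
\tfrac12\|Y-Y'\|_F\le\|\Phi(Y)-\Phi(Y')\|_F\le2\|Y-Y'\|_F .
\end{equation}
Taking $Y'=\bar Y$ gives $\|\Phi(Y)-Y\|_F\le3D(Y)$. If $D(Y)\le L^2$, then $M$ moves by at most $3L^2/\sqrt n$, and $U$ by at most $2/R$ times as much. Finally, a row in the cap satisfies $|\Phi(Y)_i-U|\le\frac12(1-0.72\eta)+\rho$, so it lies in the new cap.
\end{proof}

\section{Growth of the mean: Proof of Theorem~\ref{thm:mean}}\label{sec:mean}

In this section $\Delta$ is fixed in $\Omega$, and only $Y^0$ is random.

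\subsection{The mean reaches a constant size}

Initially the mean is much smaller than the noise felt by a row. We use rotational symmetry to show that the effects of this noise nearly cancel on average.

\begin{lemma}\label{lem:escape}
There is $\theta=\theta(r,\eta)>0$ such that, with high probability, the first time $t_1$ at which $R_{t_1}\ge\theta$ satisfies $t_1\le CL$ and $\sum_{t<t_1}R_t\le1$. Moreover, $R_t\le2^tL/\sqrt n$ for $t\le t_1$.
\end{lemma}

\begin{proof}
Let $\Psi(Y)_i\coloneqq F(y_i,\chi((\Delta Y)_i))$ be the update without the signal, and let $Z^t\coloneqq\Psi^t(Y^0)$. The map $\Psi$ is $(1+\rho)$-Lipschitz, and $\|\Phi(Y)-\Psi(Y)\|_F\le\eta\sqrt nR(Y)$. Therefore, for $t\le T$, the state $Z^t$ is a $2$-Lipschitz function of $Y^0$, and
\begin{equation}\label{eq:YZ}
\|Y^t-Z^t\|_F\le\sqrt n\,V_t,\qquad V_t\coloneqq\sum_{s\le t}R_s .
\end{equation}
Define $\Gamma(Y)\coloneqq M(\Psi(Y))-M(Y)$ and $\Sigma(Y)\coloneqq Y^\top Y/n$. By \eqref{eq:liph} and \eqref{eq:mixed}, $\Gamma$ is $C\rho/\sqrt n$-Lipschitz. The map $\Sigma$ is $2/\sqrt n$-Lipschitz.

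The map $\Psi$ commutes with the action of $O(r)$ on all rows simultaneously, so the law of $Z^t$ is invariant under this action. It follows that $\E\Gamma(Z^t)=0$ and $\E\Sigma(Z^t)=I/r$. The Poincar\'e inequality on a product of spheres, whose constant does not depend on $n$, gives
\[
\E|\Gamma(Z^t)|^2\le C\rho^2/n,\qquad\E\|\Sigma(Z^t)-I/r\|_F^2\le C/n .
\]
Since $T\rho^2\le1/L$, Markov's inequality shows that, with high probability, $|\Gamma(Z^t)|\le L^{-3/8}/\sqrt n$ and $\|\Sigma(Z^t)-I/r\|\le1/L$ for all $t\le T$. By the central limit theorem, we also have $L^{-1/4}\le\sqrt nR_0\le L$ with high probability. In particular, $|\Gamma(Z^t)|\le L^{-1/8}V_t$.

Averaging \eqref{eq:taylor} over the rows gives
\[
M_{t+1}=M_t+\Gamma(Y^t)+\eta(I-\Sigma(Y^t))M_t+O(R_t^2+\rho R_t).
\]
Set $\alpha\coloneqq1+\eta(1-1/r)$. Replacing $Y^t$ by $Z^t$ with the help of \eqref{eq:YZ}, we obtain
\[
|M_{t+1}-\alpha M_t|\le C(V_t+L^{-1/8})V_t .
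\]
Let $\alpha'=(1+\alpha)/2$. Suppose that $R_{s+1}\ge\alpha'R_s$ for all $s<t$ and that $R_t<\theta$. Then $V_t\le CR_t$. For $\theta$ small, the last display gives $\alpha'R_t\le R_{t+1}\le2R_t$. The lemma follows by induction, with $\gamma$ large enough that $t_1\le T/2$.
\end{proof}

Since $2^{L/4}L/\sqrt n\le n^{-1/4}<\theta$, this proves the second claim of Theorem~\ref{thm:mean}.

\subsection{The mean approaches the sphere}

We now use an argument from \cite{MP23,CLPR25}, adapted to discrete time. The length $R_t$ is almost increasing, its direction barely moves while $R_t$ grows slowly, and during such periods the neighborhood of the antipode empties.

Let $J_t\coloneqq\frac1n\sum_i|\proj_{y_i^t}U_t|^2$, and note that $J_t\le2(1-R_t)$. Lemma~\ref{lem:one}(d) and \eqref{eq:liph} give
\begin{equation}\label{eq:RU}
R_{t+1}\ge R_t+\tfrac\eta2R_tJ_t-\rho,\qquad|U_{t+1}-U_t|\le\frac{2|M_{t+1}-M_t|}{R_t}\le2\eta\sqrt{J_t}+\frac{2\rho}{R_t}.
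\end{equation}
Hence $R_t\ge R_s-\rho T$ for $t_1\le s\le t\le T$, and in particular $R_t\ge\theta/2$. Summing \eqref{eq:RU} then yields
\begin{equation}\label{eq:sumJ}
\sum_{t_1\le t<T}J_t\le C,\qquad\sum_{t_1\le t<T}|U_{t+1}-U_t|^2\le C .
\end{equation}

We will choose a small constant $\zeta>0$ and a large integer $\ell$. Consider the time windows $[t_1+w,\,t_1+\ell w]$ for $w=1,\ell,\ell^2,\dots$. By \eqref{eq:sumJ}, one of the first $C/\zeta$ windows has $J_t\le\zeta$ throughout. Fix this window and let $t_0$ be its right end. Then $t_0-t_1$ is bounded in terms of $\zeta$ and $\ell$.

Define maps of the sphere by $\phi_0(y)=y$ and $\phi_{t+1}(y)=F(\phi_t(y),M_t)$, and let
\[
\mathcal A\coloneqq\{y\in\Sp:|\phi_{t_0}(y)+U_{t_0}|\le1/4\}.
\]
For $t$ in the window, Lemma~\ref{lem:one}(d) shows that $|y+U_t|\ge1/4$ implies $|F(y,M_t)+U_t|\ge1/4+c$. Choose $\zeta\le10^{-8}$ so small that \eqref{eq:RU} gives $|U_{t+1}-U_t|<c$ there. Then every $y\in\mathcal A$ satisfies $|\phi_t(y)+U_t|\le1/4$ throughout the window. By Lemma~\ref{lem:one}(a), each step in the window expands the distance between two such orbits by a factor of at least $1+\eta\theta/4$. Each earlier step multiplies it by at least $e^{-8\eta R_t}$. Thus
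\[
\operatorname{diam}\mathcal A\le2e^{8\eta(1+w)}(1+\eta\theta/4)^{-(\ell-1)w}.
\]
By the law of large numbers applied to a finite family of small balls, there is $d_0=d_0(r)>0$ such that, with high probability, every set of diameter at most $d_0$ contains at most $10^{-6}n$ rows of $Y^0$. Choose $\ell$ so that the bound above is at most $d_0$ for every $w\ge1$.

The constants $\zeta$ and $\ell$ are now fixed, so $\sum_{t<t_0}R_t\le C$. By \eqref{eq:liph} and Lemma~\ref{lem:one}(a), $|y_i^{t_0}-\phi_{t_0}(y_i^0)|\le C\rho T\le1/8$. Hence all but $10^{-6}n$ rows satisfy $|y_i^{t_0}+U_{t_0}|\ge1/8$. For these rows, $1-\langle y_i^{t_0},U_{t_0}\rangle\le128|\proj_{y_i^{t_0}}U_{t_0}|^2$. Averaging gives
\[
1-R_{t_0}\le2\cdot10^{-6}+128\zeta\le10^{-5}.
\]
For $t_0\le t\le T$ it follows that $R_t\ge1-2\cdot10^{-5}$ and $J_t\le4\cdot10^{-5}$. Then \eqref{eq:RU} gives $|U_{t+1}-U_t|\le\eta/50$. Together with \eqref{eq:sumJ}, this proves Theorem~\ref{thm:mean}. \qed

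\section{The noise stays small on every row: Proof of Theorem~\ref{thm:noise}}\label{sec:noise}

We replace the random path $(M_t)$ by a fixed regular path, prove estimates with very small failure probability, and take a union bound over a net of paths.

\subsection{Few rows stay outside the cap}

Fix a regular path $m$, with its time $t_0$ and directions $u_t$. A \emph{driven system} is given by an index set $\mathcal I\subseteq\{1,\dots,n\}$, a matrix $\tD$ indexed by $\mathcal I$ with $\|\tD\|\le\rho$, and inputs $f_i^t\in\R^r$. Its rows evolve by
\begin{equation}\label{eq:driven}
x_i^{t+1}=F\big(x_i^t,\ m_t+\chi((\tD X^t)_i+f_i^t)\big),\qquad i\in\mathcal I .
\end{equation}
Put
\[
\Lambda_t\coloneqq\prod_{s<t}(1+\eta|m_s|),\qquad\text{so that}\quad\Lambda_{t_0}\le C\ \text{ and }\ \Lambda_T\le n^\gamma .
\]
Step $t$ of \eqref{eq:driven} is $(1+\eta|m_t|+\rho)$-Lipschitz. Hence, if $\hat X$ solves \eqref{eq:driven} with the same matrix, another path $\hat m$ and other inputs $\hat f$, then
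\begin{equation}\label{eq:stable}
\|X^t-\hat X^t\|_F\le2\Lambda_t\Big(\|X^0-\hat X^0\|_F+\sum_{s<t}\big(\sqrt n|m_s-\hat m_s|+\|f^s-\hat f^s\|_F\big)\Big).
\end{equation}
Let $\tau_i$ be the first time $t\in[t_0,T]$ with $|x_i^t-u_t|\le1/2$, and let $\tau_i=T$ if there is none. We call $a_i\coloneqq\Lambda_{\tau_i}$ the \emph{amplification} of row $i$.

\begin{lemma}\label{lem:row}
Every row of a driven system satisfies $|x_i^t-u_t|\le\frac12-\frac\eta4$ for $\tau_i<t\le T$, and
\[
\sum_{t_0\le t<\tau_i}|x_i^t+u_t|^2\le C,\qquad\sum_{\tau_i\le t<T}|x_i^t-u_t|^2\le C .
\]
\end{lemma}

\begin{proof}
Let $e_t\coloneqq\rho+|u_{t+1}-u_t|$. By \eqref{eq:regular}, $e_t\le\rho+\eta/50$ and $\sum_{t\ge t_0}e_t^2\le C$. If $|x_i^t-u_t|\le1/2$, then Lemma~\ref{lem:one}(c) gives
\[
|x_i^{t+1}-u_{t+1}|\le(1-0.72\eta)|x_i^t-u_t|+e_t\le\tfrac12-\tfrac\eta4 .
\]
For $t_0\le t<\tau_i$, Lemma~\ref{lem:one}(d) gives
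\[
|x_i^t+u_t|\le(1-c)\big(|x_i^{t+1}+u_{t+1}|+e_t\big).
\]
Iterate the first inequality forward from $\tau_i$ and the second backward from $\tau_i$. Each of the two sequences is then bounded by a geometric sequence plus the convolution of $(e_t)$ with a geometric sequence. Young's inequality bounds their $\ell_2$ norms.
\end{proof}

\begin{lemma}\label{lem:count}
Consider a driven system with deterministic matrix and inputs, and independent uniform initial rows. For every $H\ge1$, with probability at least $1-Te^{-H}$,
\begin{equation}\label{eq:count}
\#\{i:a_i>w\}\le\frac{Cn}w+H,\qquad\sum_i\min\{a_i,w\}\le Cn(1+\log w)+Hw
\end{equation}
for all $w\ge1$.
\end{lemma}

\begin{proof}
Fix $t\in[t_0,T)$ and a set $S$ of $k$ rows. Take two initial states that agree outside $S$, and for both of which $\tau_i>t$ for all $i\in S$. Let $\delta^s$ be the difference of the two trajectories. By Lemma~\ref{lem:one}(a), \eqref{eq:liph} and \eqref{eq:mixed},
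\begin{equation}\label{eq:expand}
|\delta_i^{s+1}|\ge(1+\eta|m_s|)\,e^{-|m_s|\omega_{i,s}^2-C\rho}\,|\delta_i^s|-|(\tD\delta^s)_i| .
\end{equation}
Here $\omega_{i,s}=2$ for $s<t_0$, and for $s\ge t_0$ it is the larger of the distances from the two copies of row $i$ to $-u_s$. For $i\in S$, regularity and Lemma~\ref{lem:row} give $\sum_{s<t}|m_s|\omega_{i,s}^2\le C$. Therefore
\[
|\delta_i^t|\ge c\Lambda_t|\delta_i^0|-\sum_{s<t}\frac{\Lambda_t}{\Lambda_{s+1}}|(\tD\delta^s)_i| .
\]
Take the $\ell_2$ norm over $S$, and use $\|\delta^s\|_F\le2\Lambda_s\|\delta^0\|_F$ from \eqref{eq:stable}. We get
\[
2\sqrt k\ge(c-2\rho T)\Lambda_t\|\delta^0\|_F .
\]
Thus, once the other initial rows are fixed, the event $\{\tau_i>t\text{ for all }i\in S\}$ confines $(x_i^0)_{i\in S}$ to a set of diameter at most $d\sqrt k$, where $d=C/\Lambda_t$. If $(v_i)_{i\in S}$ is a point of this set, Markov's inequality bounds its measure by
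\[
e^k\prod_{i\in S}\E e^{-|x_i^0-v_i|^2/d^2}\le(Cd)^k .
\]
By a union bound over $S$, the probability that $\#\{i:\tau_i>t\}\ge k$ is at most $(Cn/(k\Lambda_t))^k$. After enlarging $C$, we conclude that with probability at least $1-Te^{-H}$,
\begin{equation}\label{eq:countt}
\#\{i:\tau_i>t\}\le Cn/\Lambda_t+H\qquad\text{for all }t\in[t_0,T).
\end{equation}
Since $\Lambda_{t_0}\le C$ and $\Lambda_{t+1}\le2\Lambda_t$, the first bound in \eqref{eq:count} follows. The second follows by integrating the first.
\end{proof}

For each value of $t_0$, choose a maximal $n^{-\gamma-3}$-separated family of regular paths in the supremum norm, and let $\mathcal N$ be the union of these families. Let $\mathcal N'$ be a net of the same mesh for paths $(\psi_t)_{t\le T}$ in $\Sp$. Both nets have at most $e^{C_\gamma L^2}$ elements. We fix $H=C_\gamma L^2$ so large that
\begin{equation}\label{eq:H}
n^2\,|\mathcal N|\,|\mathcal N'|\,e^{-H}\le1 .
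\end{equation}
For $m\in\mathcal N$, let $X(m)$ be the driven system on all $n$ rows with matrix $\Delta$, no inputs, and initial state $Y^0$. The next two subsections bound $|(\Delta X^t(m))_j|$.

\subsection{Gaussian noise}

The following lemma is an exponential form of Stein's identity. Related estimates appear in \cite{BZ18}, and the same change of variables is used in \cite{CCLZ26}.

\begin{lemma}\label{lem:stein}
Let $g$ be a standard Gaussian vector in $\R^k$. Let $\beta>0$, and let $v:\R^k\to\R^k$ be a $C^1$ map with $|v|\le\eps$ and $\beta\|\nabla v\|\le1/2$ everywhere. Then, with probability at least $1-e^{-H}$,
\[
\langle g,v(g)\rangle\le\frac{\beta\eps^2}2+\frac H\beta+2\|\nabla v(g)\|_* .
\]
\end{lemma}

\begin{proof}
The map $g\mapsto g-\beta v(g)$ is a diffeomorphism of $\R^k$ with positive Jacobian, so
\[
\E\Big[e^{\beta\langle g,v\rangle-\beta^2|v|^2/2}\det(I-\beta\nabla v)\Big]=1 .
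\]
The moduli of the eigenvalues of a matrix sum to at most its nuclear norm. Hence $\det(I-\beta\nabla v)\ge e^{-2\beta\|\nabla v\|_*}$, and the claim follows from Markov's inequality.
\end{proof}

We also need Horn's inequality \cite[Section~3.3]{HJ91}. For square matrices of a common size, with singular values $\sigma_1\ge\sigma_2\ge\cdots$, it states that
\begin{equation}\label{eq:horn}
\|\mathcal J_1\cdots\mathcal J_l\|_*\le\sum_k\sigma_k(\mathcal J_1)\cdots\sigma_k(\mathcal J_l).
\end{equation}

\begin{lemma}\label{lem:gauss}
In case \textup{(G)}, with high probability, $|(\Delta X^t(m))_j|\le C_\gamma\eps L$ for all $m\in\mathcal N$, all $j$, and all $t\le T$ with $\Lambda_t\le n$.
\end{lemma}

\begin{proof}
Fix such $m,j,t$, a path $\psi\in\mathcal N'$, and a signed coordinate vector $e\in\R^r$. Let $\tD$ be the minor of $\Delta$ on $\mathcal I=\{i:i\ne j\}$. Condition on $\tD$ and assume that $\|\tD\|\le\rho$, as is the case on $\Omega$. Write $\Delta_{ij}=\varsigma g_i$, where $g$ is standard Gaussian and independent of $\tD$ and $Y^0$.

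Consider the driven system on $\mathcal I$ with inputs $f_i^s=\varsigma g_i\psi_s$ and initial rows $y_i^0$, and define
\[
v(g)\coloneqq\big(\varsigma\langle x_i^t,e\rangle\big)_{i\in\mathcal I}.
\]
Then $|v|\le\eps$, and \eqref{eq:stable} gives $\|\nabla v\|\le2\Lambda_tT\varsigma^2\le2T\eps^2$. Since $2TL\eps\le4\gamma\kappa^2\le1/2$, Lemma~\ref{lem:stein} applies with $\beta=L/\eps$, conditionally on $Y^0$. With probability at least $1-e^{-H}$,
\begin{equation}\label{eq:gv}
\sum_{i\in\mathcal I}\Delta_{ij}\langle x_i^t,e\rangle\le C_\gamma\eps L+2\|\nabla v(g)\|_* .
\end{equation}

To bound the nuclear norm, let $\mathcal J_s$ be the differential of step $s$ with respect to the state. It acts between tangent spaces of dimension $(r-1)(n-1)$. Put $q_{i,s}=1+\eta|m_s|$ if $s<\tau_i$, and $q_{i,s}=1$ otherwise. By Lemma~\ref{lem:one}(a),(b), Lemma~\ref{lem:row} and \eqref{eq:liph}--\eqref{eq:mixed}, every tangent vector $w$ satisfies
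\[
\|\mathcal J_sw\|_F\le\Big(\sum_iq_{i,s}^2|w_i|^2\Big)^{1/2}+C\rho\|w\|_F .
\]
By the min-max principle, the ordered singular values of $\mathcal J_s$ are at most the ordered numbers $q_{i,s}+C\rho$, each repeated $r-1$ times. Sorting the rows by decreasing $\tau_i$ orders these numbers for all $s$ at once. Hence \eqref{eq:horn} gives
\[
\|\mathcal J_{t-1}\cdots\mathcal J_{s+1}\|_*\le C\sum_i\min\{a_i,\Lambda_t\}\qquad\text{for all }s<t .
\]
By the chain rule, $\nabla v$ is a sum of at most $T$ such products, each multiplied on both sides by maps of norm at most $\varsigma$. Apply Lemma~\ref{lem:count} with $w=n$, now conditionally on $g$. With probability at least $1-Te^{-H}$,
\[
\|\nabla v(g)\|_*\le CT\varsigma^2(nL+nH)\le C_\gamma\eps^2L^3\le C_\gamma\eps L .
\]
By \eqref{eq:H}, this bound and \eqref{eq:gv} hold with high probability for all $m,j,t,\psi,e$ simultaneously.

Finally, the rows $i\ne j$ of $X(m)$ solve \eqref{eq:driven} with matrix $\tD$ and inputs $\Delta_{ij}x_j^s(m)$. Choose $\psi\in\mathcal N'$ closest to the path of $x_j(m)$. By \eqref{eq:stable}, these rows are within Frobenius distance $1$ of the system driven by $\psi$. Replacing one by the other changes the left side of \eqref{eq:gv} by at most $|\Delta_j|\le C\eps$.
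\end{proof}

\subsection{Sparse noise}

For discrete noise there is no change of variables. We instead bound the influence of a row entry by entry, and the trace of the resulting matrix takes the place of the nuclear norm.

\begin{lemma}\label{lem:sparse}
In case \textup{(S)}, with high probability, $|(\Delta X^t(m))_j|\le C_\gamma\eps L$ for all $m\in\mathcal N$, all $j$, and all $t\le T$.
\end{lemma}

\begin{proof}
Fix $m$ and $j$. Let $\tD$ and $\tB$ be the minors of $\Delta$ and $B$ on $\mathcal I=\{i:i\ne j\}$, and let $\xi_i=\Delta_{ij}$ and $\bar\xi_i=|\xi_i|$. Condition on $\tD$. As is the case on $\Omega$, we assume that $\|\tD\|\le\rho$, that $\|\tB-\E\tB\|\le\rho$, and that the row sums of $\tB$ are at most $2K$.

Let $\hat X$ be the driven system on $\mathcal I$ with matrix $\tD$, no inputs, and initial rows $y_i^0$. It is independent of $\xi$. In this proof, $\tau_i$ and $a_i$ refer to $\hat X$. We condition further on $Y^0$ and assume \eqref{eq:count}, which fails with probability at most $Te^{-H}$.

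\smallskip
\emph{Step 1: a linear recursion.} Let $\delta_i^t\coloneqq x_i^t(m)-\hat x_i^t$. Changing first the row and then the field in \eqref{eq:driven}, we can write
\begin{equation}\label{eq:delta}
\delta_i^{t+1}=\mathsf D_i^t\delta_i^t+\mathsf E_i^t\big((\tD\delta^t)_i+\xi_ix_j^t(m)\big),\qquad\delta^0=0,
\end{equation}
for some $r\times r$ matrices, which may depend on $\xi$. By \eqref{eq:liph}, \eqref{eq:mixed} and Lemma~\ref{lem:one}(a),(b), they can be chosen with $\|\mathsf E_i^t\|\le1$ and
\[
\|\mathsf D_i^t\|\le1+\eta|m_t|+C\rho\ \text{ for all }t,\qquad\|\mathsf D_i^t\|\le1+|\hat x_i^t-u_t|^2+C\rho\ \text{ for }t\ge\tau_i .
\]
By Lemma~\ref{lem:row}, there is a constant $C_0\ge1$ that bounds the product of $\|\mathsf D_i^t\|$ over any interval of times $t\ge\tau_i$, and the product of $\|\mathsf D_i^t\|/(1+\eta|m_t|)$ over any interval.

\smallskip
\emph{Step 2: an entrywise bound.} Define
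\[
\mathsf G\coloneqq C_0\sum_{l=0}^{l_0}\frac{(C_0T\tB)^l}{l!},\qquad l_0\coloneqq\Big\lceil\frac{7L}{\log L}\Big\rceil .
\]
Consider any recursion $w_i^{t+1}=\widetilde{\mathsf D}_i^tw_i^t+\widetilde{\mathsf E}_i^t(\tD w^t)_i+f_i^t$ with $w^0=0$. Assume that $\|\widetilde{\mathsf E}_i^t\|\le1$, that products of $\|\widetilde{\mathsf D}_i^t\|$ over time intervals are at most $C_0$, and that $b_i\coloneqq\sum_{t<T}|f_i^t|\le n$. We claim that
\begin{equation}\label{eq:paths}
|w_i^t|\le(\mathsf Gb)_i+n^{-5}\qquad\text{for all }t\le T .
\end{equation}
To see this, expand $w^t$ according to the number $l$ of factors $\tD$. There are at most $T^l/l!$ choices for the times of these factors. The terms with $l\le l_0$ are therefore bounded row by row by $\mathsf Gb$. The remaining terms have total Frobenius norm at most $C_0T|b|\sum_{l>l_0}(C_0T\rho)^l/l!$. This is at most $n^{-5}$, because $l_0!=n^{7-o(1)}$.

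We apply \eqref{eq:paths} twice. First take $w^t=\delta^t/\Lambda_t$, which gives
\[
|\delta_i^t|\le\Lambda_t\big(T(\mathsf G\bar\xi)_i+n^{-5}\big).
\]
Then take $w=\delta$, moving the term $\mathsf D_i^t\delta_i^t$ of \eqref{eq:delta} into $f_i^t$ whenever $t<\tau_i$. Let $\mathcal O\coloneqq\{i:a_i>n^{1/4}\}$. We always have $b_i\le5T$. For $i\notin\mathcal O$, the previous display gives $b_i\le3T^2a_i(\mathsf G\bar\xi)_i+n^{-4}$. The row sums of $\mathsf G$ are at most
\[
C_0(2eKC_0T/l_0)^{l_0}\le(C_\gamma\log L)^{l_0}=n^{o(1)} .
\]
We conclude that
\begin{equation}\label{eq:entry}
|\delta_i^t|\le(\mathsf Q\bar\xi)_i+5T(\mathsf G\one_{\mathcal O})_i+n^{-3},\qquad\mathsf Q\coloneqq3T^2\,\mathsf G\operatorname{diag}\big(\min\{a_i,n^{1/4}\}\big)\mathsf G .
\end{equation}
The objects $\mathsf G$, $\mathsf Q$ and $\mathcal O$ do not depend on $\xi$.

\smallskip
\emph{Step 3: the size of $\mathsf Q$.} For every vector $v$ we have $|\tB v|\le\rho|v|+K\|v\|_1/\sqrt n$. By induction, each column of $\tB^l$ has Euclidean norm at most $\rho^l+l(2K)^l/\sqrt n$. Each column of the symmetric matrix $\mathsf G$ thus has norm at most $C_0e^{C_0T\rho}+n^{-1/2+o(1)}\le C$. With \eqref{eq:count}, this gives
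\begin{equation}\label{eq:Q}
\operatorname{tr}\mathsf Q\le CT^2nL,\qquad\max_k\sum_i\mathsf Q_{ik}\le n^{1/4+o(1)},\qquad\sum_i(\mathsf G\one_{\mathcal O})_i\le n^{3/4+o(1)} .
\end{equation}

\smallskip
\emph{Step 4: concentration in $\xi$.} We have $(\Delta X^t(m))_j=\sum_i\xi_i\hat x_i^t+\sum_i\xi_i\delta_i^t$. By Bernstein's inequality, the first sum has norm at most $C(\eps\sqrt H+\eps^2H)\le C_\gamma\eps L$, except with probability $2re^{-H}$. By \eqref{eq:entry} and $|\delta_i^t|\le2$, the norm of the second is at most $n^{-2}+S_1+S_2+S_3$, where
\begin{gather*}
S_1=\sum_i\bar\xi_i\min\big\{2,\ \mathsf Q_{ii}\bar\xi_i+5T(\mathsf G\one_{\mathcal O})_i\big\},\\
S_2=\sum_i\bar\xi_i\min\Big\{2,\sum_{k<i}\mathsf Q_{ik}\bar\xi_k\Big\},\qquad S_3=\sum_i\bar\xi_i\min\Big\{2,\sum_{k>i}\mathsf Q_{ik}\bar\xi_k\Big\}.
\end{gather*}
Reveal the $\xi_i$ in increasing order of $i$ for $S_1$ and $S_2$, and in decreasing order for $S_3$. Each sum then has adapted terms in $[0,2\eps^2]$. Since $e^x\le1+2x$ on $[0,1]$, the exponential supermartingale bound shows that, except with probability $e^{-H}$, such a sum is at most $2\eps^2H$ plus twice the sum of the conditional means of its terms.

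By \eqref{eq:Q}, the means of the terms of $S_1$ sum to at most
\[
\frac Kn\big(\eps^2\operatorname{tr}\mathsf Q+5Tn^{3/4+o(1)}\big)\le C_\gamma\eps L .
\]
For $S_2$ and $S_3$, the conditional means sum to at most $Kn^{-3/4+o(1)}\sum_k\bar\xi_k$, which is at most $n^{-1/2}$ on $\Omega$. A union bound over $m,j,t$, using \eqref{eq:H}, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
With high probability, the conclusions of Theorem~\ref{thm:mean} and of Lemma~\ref{lem:gauss} or~\ref{lem:sparse} hold, and \eqref{eq:countt} holds for every $X(m)$ with $m\in\mathcal N$. Choose $m\in\mathcal N$ within $n^{-\gamma-3}$ of $(M_t)$ and with the same $t_0$. The sequence $Y^t$ solves \eqref{eq:driven} for its own path of means, so \eqref{eq:stable} gives $\|Y^t-X^t(m)\|_F\le n^{-2}$.

By the margin $\eta/4$ in Lemma~\ref{lem:row}, every row with $\tau_i<t$ in $X(m)$ lies in the cap of $Y^t$. Hence $N_t\le Cn/\Lambda_t+H$ for $t_0\le t\le T$, the case $t=t_0$ being trivial. Now \eqref{eq:contract} gives
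\[
D_{t+1}\le k_tD_t+C\sqrt{n/\Lambda_t}+2\sqrt H,\qquad k_t\coloneqq1-0.8\eta R_t+C\rho .
\]
Since $k_t\le k_t\sqrt{\Lambda_{t+1}/\Lambda_t}\le1-\eta/4$, induction yields
\[
D_t\le C\sqrt{n/\Lambda_t}+C\sqrt H\qquad\text{for }t_0\le t\le T .
\]
In particular, $D_t\le C_\gamma L$ whenever $\Lambda_t\ge n$. This covers all $t\ge\gamma_1L$ for a suitable $\gamma_1$, because $\Lambda_t\ge(1+0.9\eta)^{t-t_0}$ and $t_0\le C_*L$.

If $\Lambda_t\ge n$, then $|(\Delta Y^t)_j|\le C_\gamma\eps L$ by \eqref{eq:latefield}. If $\Lambda_t\le n$, the same bound follows from Lemma~\ref{lem:gauss} or~\ref{lem:sparse}. Since $C_\gamma\eps L\le\rho$, the theorem is proved.
\end{proof}

\section{The last rows escape: Proof of Theorem~\ref{thm:last}}\label{sec:last}

The union bound of Section~\ref{sec:noise} leaves up to $O(H)$ rows outside the cap, and by Example~\ref{ex:saddle} no deterministic argument can remove them. We show that the law of the state is still regular at polynomially small scales, whereas keeping a row outside the cap requires exponential precision. Fix $\Delta$ in $\Omega$, and put $t_2\coloneqq\lceil\gamma_1L\rceil$ and $T'\coloneqq T-t_2$.

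\begin{lemma}\label{lem:density}
There is a constant $C_1$, independent of $\gamma$, such that the conditional density of any row of $Y^{t_2}$, given the other rows, is at most $n^{C_1}$.
\end{lemma}

\begin{proof}
By \eqref{eq:bilip}, $\Phi$ is an injective local diffeomorphism of the compact connected manifold $(\Sp)^n$. It is therefore a diffeomorphism, and its inverse is $2$-Lipschitz. Its second derivatives are bounded by $n^C$, since those of $\chi$ are bounded by $C/\rho\le n$. Hence the logarithm of its Jacobian determinant $\operatorname{Jac}\Phi$ is $n^C$-Lipschitz.

The density $p_t$ of $Y^t$ satisfies $p_0=1$ and
\[
\log p_{t+1}=(\log p_t-\log\operatorname{Jac}\Phi)\circ\Phi^{-1}.
\]
So $\log p_t$ is $2^{t+1}n^C$-Lipschitz. At $t=t_2$ this constant is at most $n^{C'}$, with $C'$ independent of $\gamma$. Each conditional density is then at least $1/e$ times its maximum on a ball of radius $n^{-C'}$ in $\Sp$. Since it integrates to one, its maximum is at most $Cn^{C'(r-1)}$.
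\end{proof}

Let $\mathcal B_i$ be the set of states $X$ such that $D(\Phi^s(X))\le L^2$ for all $0\le s\le T'$, and row $i$ of $\Phi^{T'}(X)$ lies outside the cap of that state.

\begin{lemma}\label{lem:thin}
If $X,\hat X\in\mathcal B_i$ differ only in row $i$, then $|x_i-\hat x_i|\le C(1+\eta)^{-T'}$.
\end{lemma}

\begin{proof}
Let $X^s$ and $\hat X^s$ be the two trajectories, let $u_s$ and $\hat u_s$ be their mean directions, and let $\delta^s=X^s-\hat X^s$. Both means have length at least $1-L^4/n$. By Lemma~\ref{lem:contract}, their directions move by at most $7L^2/\sqrt n$ per step. Since $|u_0-\hat u_0|\le C/n$, we have $|u_s-\hat u_s|\le n^{-1/3}$ for all $s\le T'$.

We first bound $\delta^s$ from above. Let $S$ be the set of rows that lie outside the cap in $X^s$ or in $\hat X^s$. Then $|S|\le8L^4$, and both copies of any other row are within distance $1$ of $u_s$. By Lemma~\ref{lem:one}(a),(b) and \eqref{eq:liph}--\eqref{eq:mixed},
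\[
|\delta_k^{s+1}|\le(1+\eta\one_{\{k\in S\}}+C\rho)|\delta_k^s|+\frac\eta n\sum_l|\delta_l^s|+|(\Delta\delta^s)_k| .
\]
The sum of the orthogonal projections $\operatorname{diag}(\one_S)$ and $\one\one^\top/n$ has norm at most $1+\sqrt{|S|/n}\le1+\rho$. Hence $\|\delta^{s+1}\|_F\le(1+\eta+C\rho)\|\delta^s\|_F$, and
\begin{equation}\label{eq:upper}
\|\delta^s\|_F\le2(1+\eta)^s|\delta_i^0| .
\end{equation}

Next we bound $\delta_i^s$ from below. The means of each trajectory form a regular path with $t_0=0$ and horizon $T'$. By Lemma~\ref{lem:row}, whose proof applies to any horizon at most $T$, row $i$ never enters the cap in either trajectory. The same lemma and $|u_s-\hat u_s|\le n^{-1/3}$ then give $\sum_{s<T'}\omega_s^2\le C$, where $\omega_s\coloneqq\max\{|x_i^s+u_s|,|\hat x_i^s+u_s|\}$. The two means differ by at most $\|\delta^s\|_F/\sqrt n$. So, as in \eqref{eq:expand},
\[
|\delta_i^{s+1}|\ge(1+\eta)\,e^{-\omega_s^2-C\rho}\,|\delta_i^s|-2\rho\|\delta^s\|_F .
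\]
Iterating and using \eqref{eq:upper}, we obtain
\[
2\ge|\delta_i^{T'}|\ge(c-4\rho T)(1+\eta)^{T'}|\delta_i^0| . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:last}]
Condition on all rows of $Y^{t_2}$ except the $i$th. Lemmas~\ref{lem:density} and~\ref{lem:thin} give
\[
\mathbb P(Y^{t_2}\in\mathcal B_i)\le Cn^{C_1}(1+\eta)^{-T'} .
\]
Neither $C_1$ nor $\gamma_1$ depends on $\gamma$, so the right side is at most $n^{-2}$ when $\gamma$ is large. Thus, with high probability, $Y^{t_2}$ belongs to no $\mathcal B_i$. By Theorem~\ref{thm:noise}, with high probability we also have $D_t\le C_\gamma L\le L^2$ for $t_2\le t\le T$. On these two events, every row of $Y^T$ lies in the cap.
\end{proof}

\begin{thebibliography}{MABB24}

\bibitem[ABH16]{ABH16} E.~Abbe, A.~S. Bandeira and G.~Hall. Exact recovery in the stochastic block model. \emph{IEEE Trans. Inform. Theory} 62, 2016.

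\bibitem[ABK+22]{ABK22} P.~Abdalla, A.~S. Bandeira, M.~Kassabov, V.~Souza, S.~H. Strogatz and A.~Townsend. Expander graphs are globally synchronizing. arXiv:2210.12788.

\bibitem[Ban18]{Ban18} A.~S. Bandeira. Random Laplacian matrices and convex relaxations. \emph{Found. Comput. Math.} 18, 2018.

\bibitem[BBV16]{BBV16} A.~S. Bandeira, N.~Boumal and V.~Voroninski. On the low-rank approach for semidefinite programs arising in synchronization and community detection. \emph{COLT}, 2016.

\bibitem[BM03]{BM03} S.~Burer and R.~D.~C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Math. Program.} 95, 2003.

\bibitem[BZ18]{BZ18} P.~C. Bellec and C.-H. Zhang. Second order Stein: SURE for SURE and other applications in high-dimensional inference. arXiv:1811.04121.

\bibitem[CB19]{CB19} C.~Criscitiello and N.~Boumal. Efficiently escaping saddle points on manifolds. \emph{NeurIPS}, 2019.

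\bibitem[CCFM19]{CCFM19} Y.~Chen, Y.~Chi, J.~Fan and C.~Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. \emph{Math. Program.} 176, 2019.

\bibitem[CCLZ26]{CCLZ26} F.~Chen, S.~Chewi, J.~Lu and M.~S. Zhang. Sharp Gaussian divergence and Bernstein--Markov inequalities. arXiv:2609.32851.

\bibitem[CLPR25]{CLPR25} S.~Chen, Z.~Lin, Y.~Polyanskiy and P.~Rigollet. Quantitative clustering in mean-field transformer models. arXiv:2504.14697.

\bibitem[DJL+17]{DJL17} S.~S. Du, C.~Jin, J.~D. Lee, M.~I. Jordan, B.~P\'oczos and A.~Singh. Gradient descent can take exponential time to escape saddle points. \emph{NeurIPS}, 2017.

\bibitem[HJ91]{HJ91} R.~A. Horn and C.~R. Johnson. \emph{Topics in Matrix Analysis}. Cambridge University Press, 1991.

\bibitem[LFW23]{LFW23} G.~Li, W.~Fan and Y.~Wei. Approximate message passing from random initialization with applications to $\mathbb Z_2$ synchronization. \emph{Proc. Natl. Acad. Sci. USA} 120, 2023.

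\bibitem[Lin25]{Lin25} S.~Ling. Local geometry determines global landscape in low-rank factorization for synchronization. \emph{Found. Comput. Math.}, 2025. arXiv:2311.18670.

\bibitem[LPP+19]{LPP19} J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan and B.~Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.} 176, 2019.

\bibitem[MABB24]{MABB24} A.~D. McRae, P.~Abdalla, A.~S. Bandeira and N.~Boumal. Nonconvex landscapes for $\mathbb Z_2$ synchronization and graph clustering are benign near exact recovery thresholds. arXiv:2407.13407.

\bibitem[McR25]{McR25} A.~D. McRae. Benign landscapes for synchronization on spheres via normalized Laplacian matrices. arXiv:2503.18801.

\bibitem[MP23]{MP23} J.~Morales and D.~Poyato. On the trend to global equilibrium for Kuramoto oscillators. \emph{Ann. Inst. H. Poincar\'e C Anal. Non Lin\'eaire} 40, 2023.

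\bibitem[RW24]{RW24} F.~Rakoto Endor and I.~Waldspurger. Benign landscape for Burer--Monteiro factorizations of MaxCut-type semidefinite programs. arXiv:2411.03103.

\bibitem[Tro12]{Tro12} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.

\bibitem[ZB18]{ZB18} Y.~Zhong and N.~Boumal. Near-optimal bounds for phase synchronization. \emph{SIAM J. Optim.} 28, 2018.

\bibitem[ZC26]{ZC26} W.~Zhang and C.~Cui. Global convergence of the randomly initialized generalized power method for $O(3)$ synchronization under GOE noise. arXiv:2612.42054.

\end{thebibliography}

\end{document}
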